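# A Direct Proof of the Duality Gap Estimate for Unit Commitment

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider a feasible unit commitment problem over $N$ periods, with demand and reserve constraints, nonnegative costs, and nondecreasing convex piecewise linear fuel curves. Bertsekas, Lauer, Sandell, and Posbergh showed that its duality gap is at most $2N(S^*+NC^*)$, where $S^*$ is the largest startup cost and $C^*$ is the largest fuel cost at minimum output. The relative gap therefore tends to zero when these quantities stay bounded and the dual optimal value tends to infinity. We prove this estimate, with the same constant, without forming a relaxed problem. No separation theorem, linear programming theory, or Shapley–Folkman lemma is used. One linear dependence argument selects the units that are to run, and loading them in merit order completes the schedule.**

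## I. INTRODUCTION

A utility that schedules its generators by Lagrangian relaxation judges a schedule by comparing its cost with the dual optimal value $q^*$. The comparison is useful only if $q^*$ is close to the true optimal cost $J^*$. The main theoretical result of Bertsekas, Lauer, Sandell, and Posbergh [1, Section VI] addresses this point. For a feasible problem with $I$ units and $N$ periods, nonnegative costs, and nondecreasing convex piecewise linear fuel curves, it states that

$$J^*-q^*\le 2N(S^*+NC^*). \tag{1.1}$$

Here $S^*$ is the largest startup cost, and $C^*$ is the largest cost of running a unit at minimum output for one period. *The number of units does not enter the bound.*

The earlier proofs of such estimates that we know of fall into two families. One uses basic solutions of a linear program [1], [2]. The other uses the Shapley–Folkman lemma [3] or related facts about extreme points. It begins with Aubin and Ekeland [4] and includes [5]–[9]. Zhou [10] gives a short derivation of that lemma from Carathéodory's theorem for cones. Both families convexify the problem, for instance by allowing randomized schedules, and then establish two facts.

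1) The convexified problem has optimal value $q^*$.

2) It has an optimal solution in which only a few units are randomized.

The randomized units are then repaired. Fact 2) is a dimension count. Fact 1) is a strong duality theorem for all $2N$ coupling constraints at once. In [1] it is obtained from the convergence of a multiplier method, and the shortest treatments quote it from linear programming or convex analysis.

Our aim is to show that *the convexified problem and fact 1) can be omitted altogether*. We apply the dimension count directly to the statement that no prices give a dual value above $q^*$. This produces an ordinary up/down decision for every unit and period. What remains is to meet a single demand constraint in each period, which is done by sorting incremental costs.

The ingredients are classical. The count "$I+2N$ objects shared among $I$ units" and the device of keeping the exceptional units up both come from [1]. In place of basic solutions we use their dual counterpart, Helly's theorem [11], and we reproduce Radon's proof of it [12], which takes a few lines. Helly's theorem has long been used to discard constraints of convex programs [13], [14]. Kerdreux, Colin, and d'Aspremont [8] use it in this way on the primal constraints, to sharpen a gap estimate that still rests on facts 1) and 2). Merit order loading is standard practice [15]. Our contribution is to combine these so that no relaxation is needed, an arrangement we have not seen elsewhere. None of the cited results is assumed in the proof.

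Sections II and III describe the problem and its dual and state the result precisely. We select the commitment in Section IV, and dispatch it and conclude in Section V. Section VI records some refinements.

## II. PROBLEM FORMULATION

We use the model of [1]. For units $i=1,\dots,I$ and periods $t=0,\dots,N-1$, the notation is as follows.

- $u_i^t$: one if unit $i$ is up in period $t$, and zero if it is down. The initial state $u_i^{-1}$ is given.
- $g_i^t$: the output of unit $i$ in period $t$.
- $\underline g_i,\ \bar g_i$: the output limits, with $0\le \underline g_i\le\bar g_i$.
- $g_i^e\ge0$: the reserve provided by unit $i$ while it is up.
- $C_i(g)$: the fuel cost for one period, with $C_i(0)=0$.
- $S_i(x,y)$: the cost of passing from state $x$ to state $y$, with $S_i(0,0)=S_i(1,1)=0$.

All costs are nonnegative, as is tacitly assumed in [1]. On $[\underline g_i,\bar g_i]$, the function $C_i$ is convex, nondecreasing, and piecewise linear (see [1, Sections II and VI]).

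We call $u_i=(u_i^0,\dots,u_i^{N-1})\in\{0,1\}^N$ the *commitment* of unit $i$. It restricts the outputs by

$$\underline g_i u_i^t\le g_i^t\le \bar g_i u_i^t. \tag{2.1}$$

The problem is to minimize

$$J(u,g)=\sum_{i}\sum_{t}\left[C_i(g_i^t)+S_i(u_i^{t-1},u_i^t)\right] \tag{2.2}$$

subject to (2.1) and the $2N$ demand and reserve constraints

$$\sum_i g_i^t\ge D^t,\qquad \sum_i g_i^eu_i^t\ge R^t\qquad(t=0,\dots,N-1). \tag{2.3}$$

We assume that the problem is feasible and denote its optimal value by $J^*$. We also put

$$S^*=\max_i S_i(0,1),\qquad C^*=\max_i C_i(\underline g_i),\qquad K=S^*+NC^*. \tag{2.4}$$

## III. THE DUAL PROBLEM

Let $p=(\lambda,\mu)\ge0$ be a vector of $2N$ prices for the constraints (2.3), and let $b=(D,R)$. The Lagrangian is

$$L(u,g,p)=J(u,g)+\sum_t\Big[\lambda^t\Big(D^t-\sum_i g_i^t\Big)+\mu^t\Big(R^t-\sum_i g_i^eu_i^t\Big)\Big]. \tag{3.1}$$

Holding $u$ fixed and minimizing over the outputs allowed by (2.1), we obtain

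$$Q(u,p)=\min_g L(u,g,p)=p\cdot b+\sum_i f_i(u_i,p), \tag{3.2}$$

where

$$f_i(u_i,p)=\min_{g_i}\sum_t\left[C_i(g_i^t)+S_i(u_i^{t-1},u_i^t)-\lambda^tg_i^t-\mu^tg_i^eu_i^t\right]. \tag{3.3}$$

Each $f_i(u_i,\cdot)$ is a minimum of affine functions and so is concave. The dual functional and the dual optimal value are

$$q(p)=p\cdot b+\sum_i\ \min_{v\in\{0,1\}^N}f_i(v,p),\qquad q^*=\sup_{p\ge0}q(p). \tag{3.4}$$

Since $L\le J$ for feasible schedules, we have $0\le q(0)\le q^*\le J^*<\infty$.

The result to be proved is the following. *Under the assumptions of Section II, there is a feasible schedule $(u,g)$ with*

$$J(u,g)\le q^*+2NK. \tag{3.5}$$

The constant $K$ enters through one observation. Let $\mathbf 1$ be the commitment that is up in every period. Then *for every unit $i$, commitment $v$, and $p\ge0$,*

$$f_i(\mathbf 1,p)\le f_i(v,p)+K. \tag{3.6}$$

Indeed, take outputs that attain $f_i(v,p)$, and run the unit at $\underline g_i$ in the periods where $v$ is down. The fuel cost rises by at most $NC^*$. The startup/shutdown cost was nonnegative and is now at most $S^*$. The price terms in (3.3) do not increase.

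## IV. SELECTION OF A COMMITMENT

We show here that *there is a single $u=(u_1,\dots,u_I)$ such that*

$$Q(u,p)\le q^*+2NK\qquad\text{for all }p\ge0. \tag{4.1}$$

Introduce a scalar $s_i$ for each unit, and let

$$X=\Big\{(p,s)\ \Big|\ p\ge0,\ \ p\cdot b+\sum_i s_i=q^*\Big\}. \tag{4.2}$$

This is a nonempty convex subset of an affine space of dimension $I+2N-1$. Consider on $X$ the finite system of strict inequalities

$$s_i<f_i(v,p)\qquad(i=1,\dots,I;\ \ v\in\{0,1\}^N). \tag{4.3}$$

Each inequality defines a convex set. The system has no solution in $X$, because a solution would give $q(p)>q^*$. Discard inequalities until a minimal subsystem with no solution in $X$ remains, and call its members *retained*.

*At most $I+2N$ inequalities are retained.* This is Radon's argument. Suppose that there are $n>I+2N$ of them. By minimality, for each $k=1,\dots,n$ some $z_k\in X$ satisfies all but the $k$th. These $n$ points are affinely dependent, so $\sum_k\alpha_kz_k=0$ and $\sum_k\alpha_k=0$ for some $\alpha\ne0$. Scale $\alpha$ so that its positive entries sum to one. Then

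$$z=\sum_{\alpha_k>0}\alpha_kz_k=\sum_{\alpha_k<0}(-\alpha_k)z_k \tag{4.4}$$

expresses a point of $X$ as a convex combination in two ways. For each $k$, one of the two omits $z_k$, so $z$ satisfies the $k$th inequality. Thus $z$ solves the subsystem, a contradiction.

*Every unit has a retained inequality.* If unit $i$ had none, we could solve the subsystem by taking $p=0$, making $s_j$ sufficiently negative for $j\ne i$, and determining $s_i$ from (4.2).

Consequently the set $M$ of units with more than one retained inequality satisfies

$$|M|\le 2N. \tag{4.5}$$

For $i\notin M$, let $u_i$ be the commitment $v$ in the one retained inequality of unit $i$. For $i\in M$, let $u_i=\mathbf 1$.

To verify (4.1), fix $p\ge0$ and put

$$a_i=\begin{cases}f_i(u_i,p), & i\notin M,\\ f_i(u_i,p)-K, & i\in M.\end{cases} \tag{4.6}$$

By the choice of $u$ and (3.6), we have $a_i\le f_i(v,p)$ for every retained pair $(i,v)$. If $p\cdot b+\sum_i a_i$ exceeded $q^*$, lowering all the $a_i$ by a suitable common positive amount would give a point of $X$ that solves the subsystem. Hence

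$$Q(u,p)-|M|K=p\cdot b+\sum_i a_i\le q^*, \tag{4.7}$$

and (4.1) follows from (4.5).

## V. ECONOMIC DISPATCH AND THE ESTIMATE OF THE GAP

It remains to choose outputs for the commitment $u$ just selected.

First, *the constraints (2.3) hold when all up units run at maximum output*. Otherwise one of the constraints fails by at least some $\delta>0$ for every $g$ allowed by (2.1). Giving it the price $\tau$, and all other constraints the price zero, yields $Q(u,p)\ge\tau\delta$. For large $\tau$ this contradicts (4.1).

Now dispatch each period $t$ in merit order. Start the up units at minimum output, and load the linear segments of their fuel curves in order of increasing slope, stopping the moment demand is met. By convexity, the segments of each unit are loaded from left to right. Let $\lambda^t\ge0$ be the slope of the last segment used, or zero if none is needed. The resulting schedule $(u,g)$ is feasible, and

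$$\lambda^t\Big(D^t-\sum_i g_i^t\Big)=0\qquad(t=0,\dots,N-1). \tag{5.1}$$

For each up unit, the slopes of $C_i$ are at most $\lambda^t$ to the left of $g_i^t$ and at least $\lambda^t$ to the right. Thus $g_i^t$ minimizes $C_i(y)-\lambda^ty$ over $y\in[\underline g_i,\bar g_i]$, and $g$ attains the minimum in (3.2) at $p=(\lambda,0)$. By (5.1) and (4.1),

$$J(u,g)=L(u,g,p)=Q(u,p)\le q^*+2NK. \tag{5.2}$$

This proves (3.5), and with it (1.1).

When $q^*>0$, division gives the relative estimate of [1, eq. (6.14)],

$$0\le\frac{J^*-q^*}{q^*}\le\frac{2N(S^*+NC^*)}{q^*}. \tag{5.3}$$

Therefore *the relative duality gap tends to zero along any sequence of such problems in which $N$, $S^*$, and $C^*$ stay bounded and $q^*\to\infty$*.

The growth of $q^*$ with $I$ is taken as given in [1, eq. (6.15)]. It holds, for example, if there are constants $c,d>0$, independent of $I$, such that $C_i(y)\ge cy$ for all allowed outputs $y$ and $\sum_tD^t\ge dI$. The prices $\lambda^t=c$, $\mu^t=0$ then make every $f_i$ nonnegative, so $q^*\ge cdI$ and the relative gap is at most $2NK/(cdI)$.

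## VI. SUMMARY AND EXTENSIONS

The estimate of [1] has been derived from the comparison (3.6), one affine dependence, and merit order loading. Neither a dual optimal solution nor a randomized schedule was needed. The proof establishes existence, and we do not propose it as a substitute for the algorithm of [1]. We close with three remarks that the proof does not depend on.

*Individual constants and operating restrictions:* Inequality (3.6) holds with $K_i=S_i(0,1)+NC_i(\underline g_i)$ in place of $K$. Using $K_i$ in (4.6) bounds the gap by the sum of the $\min\{I,2N\}$ largest $K_i$. The commitments of each unit may also be confined, in both the primal and the dual, to a subset of $\{0,1\}^N$. It suffices that this subset contain a member that never shuts down and is up whenever any other member is up. That member then replaces $\mathbf 1$. Under minimum up and down time constraints, it is the commitment that comes up as early as permitted and stays up.

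*Strict inequality:* If $K=0$, the gap is zero. If $K>0$, then (1.1) is strict. For suppose that equality holds. Then $|M|=2N$, and (4.7) is an equality at the prices $p$ of (5.2), so $(p,a)\in X$. Any unit $i\in M$ has a retained commitment $v$ that is up at least once. Its startup/shutdown cost is at least that of $\mathbf 1$, and hence

$$f_i(\mathbf 1,p)\le f_i(v,p)+(N-1)C^*<f_i(v,p)+K. \tag{6.1}$$

So $(p,a)$ satisfies this retained inequality strictly and all the others weakly. By minimality, some $z\in X$ satisfies all the others strictly. By concavity, a small step from $(p,a)$ toward $z$ solves the subsystem, which is impossible.

*The relaxed problem:* On the way to (1.1), it is shown in [1] that the relaxed problem has an optimal solution in which at most $2N$ units have randomized commitments. This can also be recovered from Section IV. Confine each unit to its retained commitments. The dual optimal value cannot fall, since the minima in (3.4) are over smaller sets. It cannot rise, since the retained subsystem has no solution in $X$. Linear programming duality, used only in this remark, then gives a relaxed solution of cost $q^*$ that uses only retained commitments. This solution is optimal by weak duality, and only the units in $M$ randomize their commitments.
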